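# A two-scale limit law for least squares cross-validation of robust k-nearest neighbor regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what least squares cross-validation selects when it tunes a robust k-nearest neighbor (kNN) estimator with estimated scale. The covariates are stationary and ergodic. The errors are i.i.d., symmetric and independent of the covariates, with a positive Lipschitz density and tail index $\alpha\in(1,2)$. Put $\nu=1-1/\alpha$. Suppose that the score is smooth and bounded, the weights have a limiting profile, the bias has order $(k/n)^q$ and a fixed shape, and $\alpha<(2q+1)/(q+1)$. Let the search run over $k\le n^\kappa$, with $\kappa<1$ close enough to one. Then the selected $k$ is either $n^{2\nu+o(1)}$ or $n^{1-\nu/q+o(1)}$. Both cases have positive limiting probability, and the order that balances bias and variance lies strictly between them. We obtain the joint limit law of the selected $k$ and its squared error. The limit law of the error does not depend on the score. For equal weights and a constant regression function, it is explicit for every non-atomic ergodic design in a separable semi-metric space.

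**Keywords:** cross-validation; robust regression; kNN method; ergodic data; infinite variance

**Mathematics Subject Classification:** 62G08, 62G20, 62G35, 60F17

## 1. Introduction

A local M-estimator with a bounded score limits the influence of each response, and a local estimate of scale makes it equivariant. Such estimators were studied in [2] for vector covariates and in [3] for functional covariates. A robust functional kNN estimator appears in [4]. Alshahrani, Bouabsa, Almanjahie and Attouch [1] combine nearest neighbors with an unknown scale for ergodic data. In their Section 5, the number of neighbors minimizes the sum of *squared* leave-one-out residuals. An outlier that the estimator discounts therefore enters the choice of $k$ at full size. We ask what this procedure selects under heavy tails, and how much of the estimator's accuracy survives.

For linear smoothers and light tails, cross-validation is well understood. Li proved consistency [5] and asymptotic optimality [6] for kNN regression under moment conditions. Azadkia [7] gave a finite-sample bound for sub-Gaussian errors. Härdle, Hall and Marron [8] found normal fluctuations of the selected bandwidth around the optimal one. It is also recognized that the squared criterion is unreliable in the presence of outliers, even with a robust smoother; see [9, 10] and [11, Section 8]. The usual response is to change the criterion [10, 12, 13]. To our knowledge, the published literature contains no limit law for the squared criterion applied to a robust smoother in the regime where it fails.

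We obtain such a law for i.i.d. symmetric errors $\varepsilon_i$ with tail index $\alpha\in(1,2)$, independent of the covariates. The hypotheses, listed in Section 3, also ask for regular weights and bias, and for $\alpha$ below a critical value. The relevant unit is

$$V_n=\frac1n\Big(\sum_{i=1}^n\varepsilon_i^2\Big)^{1/2},$$

the standard error of the ordinary mean of all the errors. Cross-validation tries to fit the largest errors, and it has two ways of doing so. It can lower $k$ until the noise of the estimator has size $V_n$, or raise $k$ until the bias has size $V_n$. Each gains an amount of order $V_n^2$, and the larger gain determines $k$.

For example, take a nonconstant $C^3$ regression function on the circle, an i.i.d. uniform design, equal weights and Student errors with $3/2$ degrees of freedom. The choice $k\asymp n^{4/5}$ gives squared error $O_P(n^{-4/5})$. Cross-validation over $k\le n^{9/10}$ selects order $n^{2/3}$ with limiting probability between $0.80$ and $1$, strictly, and order $n^{5/6}$ otherwise. In both cases its squared error has order $n^{-2/3}$.

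Two classical ideas enter the limit: the Brownian approximation of a kNN estimator as a process in $k$ [14], and the series representation of stable laws [15]. The proof uses no mixing coefficient and no bound on the number of points that share a neighbor.

Section 2 defines the procedure and Section 3 gives the hypotheses. Section 4 contains the results and their proofs. Section 5 verifies the hypotheses in examples.

## 2. The equivariant robust estimator and its cross-validation

Let $(\mathcal F,d)$ be a separable semi-metric space. The triangle inequality holds, but distinct points may be at distance zero. We observe

$$B_i=\Upsilon(A_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $A_i\in\mathcal F$ and $\Upsilon$ is measurable. Let $j(i,l)\neq i$ be the index of the $l$-th nearest neighbor of $A_i$, with ties broken by index. Put $N_k(i)=\{j(i,l):l\le k\}$ and $H_{ik}=d(A_i,A_{j(i,k)})$. For a kernel $Z\ge0$ on $[0,1]$, set

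$$w_{ilk}=\frac{Z(d(A_i,A_{j(i,l)})/H_{ik})}{\sum_{r\le k}Z(d(A_i,A_{j(i,r)})/H_{ik})},\qquad l\le k,$$

and take $w_{ilk}=1/k$ if this is undefined.

Give the response $B_{j(i,l)}$ mass $w_{ilk}$, and let $\hat t$ be the median absolute deviation from the median of this distribution. A non-unique median is taken at the midpoint. For a score $\gamma$, the leave-one-out estimator $\hat\Upsilon_{ik}$ is the root $x$ of

$$\sum_{l\le k}w_{ilk}\,\gamma\Big(\frac{B_{j(i,l)}-x}{\hat t}\Big)=0.\tag{2.1}$$

If $\hat t=0$, it is the weighted median. This is the estimator of [1], with the same neighbors used for location and scale. Its criterion and its error, both as in [1], are

$$CV(k)=\frac1n\sum_{i=1}^n(B_i-\hat\Upsilon_{ik})^2,\qquad MSE(k)=\frac1n\sum_{i=1}^n(\Upsilon(A_i)-\hat\Upsilon_{ik})^2 .$$

Let $\hat k$ be the smallest minimizer of $CV$ over $1\le k\le K_n=\lfloor n^\kappa\rfloor$.

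## 3. Notations, hypotheses, and comments

The letters $C,c$ denote positive constants that may change from line to line. "W.h.p." means with probability tending to one. Define the local bias and oscillation by

$$\Theta_{ik}=\sum_{l\le k}w_{ilk}\Upsilon(A_{j(i,l)})-\Upsilon(A_i),\qquad \omega_{ik}=\max_{j\in N_k(i)}|\Upsilon(A_j)-\Upsilon(A_i)|.$$

**(AS₁)** The sequence $(A_i)$ is stationary and ergodic. Its marginal law $\mu$ gives mass zero to every set $\{a':d(a,a')=0\}$.

**(AS₂)** The errors are i.i.d. and independent of $(A_i)$. Their distribution function $F$ has an even, positive, Lipschitz density $f$. The tail $\mathbb P(|\varepsilon|>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.

**(AS₃)** The score $\gamma$ is odd and $C^3$, with $\gamma'>0$ and $|\gamma^{(r)}(x)|\le C(1+|x|)^{-r-1}$ for $r=1,2,3$.

**(AS₄)** There are constants $c_0\ge0$ and $c_1,q>0$, a continuous nonincreasing $J:[0,1]\to[0,\infty)$ with $\int J=1$, and a bounded measurable $\phi$ with $\int\phi^2d\mu=1$, with the following property. Put

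$$\beta_k=c_0(k/n)^q,\qquad \rho_k=\beta_k+k^{-1/2}.$$

W.h.p., for all $i\le n$, $(\log n)^2\le k\le K_n$ and $l\le k$,

$$|kw_{ilk}-J(l/k)|\le k^{-c_1},\qquad |\Theta_{ik}-\beta_k\phi(A_i)|\le k^{-c_1}\rho_k,\qquad \omega_{ik}^2\le C\rho_k .$$

**(AS₅)** With $\nu=1-1/\alpha$, we have $2\nu<\kappa<1$. If $c_0>0$, then also $2\nu<1-\nu/q<\kappa$.

**Remark.** Hypothesis (AS₃) makes $\gamma$ bounded, and it covers the score $x/\sqrt{1+x^2/2}$ used in [1]. Hypothesis (AS₄) is the usual bias expansion for linear kNN regression. It involves neither the score nor the errors, and Section 5 verifies it with $q=2/D$ for designs of dimension $D$. The inequality $2\nu<1-\nu/q$ means $\alpha<(2q+1)/(q+1)$. The lower bounds on $\kappa$ ensure that the search reaches the relevant scales. Independence of errors and covariates is stronger than the conditional assumption in [1].

Let $\delta$ be the median of $|\varepsilon|$, and set

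$$\psi(y)=\frac{\delta\,\gamma(y/\delta)}{\mathbb E\gamma'(\varepsilon/\delta)},\qquad v_0=\mathbb E\psi(\varepsilon)^2,\qquad v=v_0\int_0^1J^2 .$$

Define $b_n$ by $n\mathbb P(|\varepsilon|>nb_n)=1$. Then $b_n=n^{-\nu+o(1)}$.

The limit is built from the following independent objects: the points $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process, i.i.d. symmetric signs $\sigma_r$, i.i.d. variables $A_r'$ with law $\mu$, and a standard Brownian motion $\widetilde W$. Put

$$S=\sum_r\Gamma_r^{-2/\alpha},\qquad \xi=S^{-1/2}\sum_r\sigma_r\Gamma_r^{-1/\alpha}\phi(A_r').$$

The variable $\xi$ is symmetric and $\mathbb E\xi^2=1$. Let $\Xi=\max(\xi,0)$ if $c_0>0$, and $\Xi=0$ if $c_0=0$.

Let $\zeta$ be the finite measure on $(0,1]$ with $J(u)=\zeta([u,1])$. For a function $x$, write $\mathcal Jx(t)=\int x(ut)\,\zeta(du)$. In particular, $\mathcal J\widetilde W(t)=\int_0^tJ(u/t)\,d\widetilde W(u)$. Set

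$$X=\Big(\int J^2\Big)^{-1/2}\mathcal J\widetilde W,\qquad W(s)=sX(1/s),\quad s>0.$$

The process $W$ is continuous, Gaussian and self-similar with index $1/2$, and $\operatorname{Var}W(s)=s$. When $J=1$, it is a Brownian motion.

## 4. Main result

The first statement describes the gain available from undersmoothing.

**Proposition 4.1.** *Almost surely, $2W(s)-s$ attains its supremum $G$ over $(0,\infty)$ at a unique point $\tau$. The variable $G$ is positive and has no atom, and $0<\mathbb P(G<x)<1$ for every $x>0$. If $J=1$, then*

$$\mathbb P(G>x)=e^{-x/2},\qquad \tau\overset{D}{=}4UN^2,$$

*where $U$ is uniform on $(0,1)$ and $N$ is an independent standard normal variable.*

*Proof.* Since $|X(t)|\le C\max_{u\le t}|\widetilde W(u)|$, we have $W(s)\to0$ as $s\to0$ and $W(s)/s\to0$ as $s\to\infty$. Moreover, $0<\operatorname{Cov}(W(s),W(s'))\le C\min(s,s')$. The stationary Gaussian sequence $2^{r/2}W(2^{-r})$ is therefore ergodic, and it exceeds $1$ infinitely often. Hence $G$ is positive and is attained.

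A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, almost surely has at most one maximizer [16, Lemma 2.6]. This gives uniqueness, on $(0,\infty)$ and on each compact subinterval.

Write $W(s)=h(s)W(1)+W'(s)$, where $h>0$ and $W'$ is independent of $W(1)$. Given $W'$, the maximum over a compact interval is strictly increasing in $W(1)$. These maxima have no atoms, and hence neither has $G$.

The process $W(s)/(x/2+s)$ is a centered Gaussian element of the separable space $C_0(0,\infty)$. Its norm is thus at most $1/2$ with positive probability, and then $G\le x/2$. On the other hand, $G\ge2W(1)-1$ is unbounded.

If $J=1$, then $G/2$ is the maximum of a Brownian motion with drift $-1/2$, which is standard exponential. Given $G/2=x$, the time $\tau$ has the law of the hitting time of $x$ by a Brownian motion with drift $+1/2$ [17]. Therefore

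$$\mathbb Ee^{-\lambda\tau}=\int_0^\infty e^{-x}e^{-x(\sqrt{1/4+2\lambda}-1/2)}dx=\frac2{1+\sqrt{1+8\lambda}}=\int_0^1\frac{du}{\sqrt{1+8\lambda u}}=\mathbb Ee^{-4\lambda UN^2}.\qquad\square$$

**Theorem 1.** *Under (AS₁)–(AS₅),*

$$MSE(\hat k)=\frac v{\hat k}+\beta_{\hat k}^2+o_P(b_n^2)$$

*and*

$$\left(\frac{v}{\hat kV_n^2},\ \frac{\beta_{\hat k}^2}{V_n^2},\ \frac{V_n^2}{b_n^2}\right)\xrightarrow{D}\Big(\tau\,\mathbb 1_{\{G>\Xi^2\}},\ \Xi^2\,\mathbb 1_{\{G<\Xi^2\}},\ S\Big).$$

Asymptotically, the selected error is thus all variance or all bias. The score appears only through $v$. A more efficient score leads to proportionally fewer neighbors on the variance branch, and the limit law of the error is unchanged.

**Corollary 1.** *Assume (AS₁)–(AS₅) with $c_0>0$, and put $\pi=\mathbb P(G<\Xi^2)$. Then $0<\pi<1/2$, and $\log\hat k/\log n$ converges in law to a variable equal to $2\nu$ with probability $1-\pi$ and to $1-\nu/q$ with probability $\pi$. Moreover,*

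$$MSE(\hat k)=n^{-2\nu+o_P(1)},\qquad \min_{k\le K_n}MSE(k)=O_P\big(n^{-2q/(2q+1)}\big),$$

*so their ratio diverges polynomially. If $J=1$, then*

$$\pi=\tfrac12\big(1-\mathbb Ee^{-\xi^2/2}\big)\le\tfrac12\big(1-e^{-1/2}\big)<0.197 .$$

**Corollary 2.** *Assume (AS₁)–(AS₃). Let $\Upsilon$ be constant, $Z=1$ and $2\nu<\kappa<1$. Then*

$$\frac{MSE(\hat k)}{V_n^2}\xrightarrow{D}4UN^2,\qquad \hat k\,MSE(\hat k)\xrightarrow{P}v_0 .$$

The first limit in Corollary 2 depends on none of the score, the tail index, the space or the serial dependence of the covariates.

*Proof of Theorem 1.* Every subsequence has a further subsequence along which the inequalities of (AS₄) hold eventually, almost surely. We may therefore condition on the covariates and treat them as a fixed sequence that satisfies these inequalities and the ergodic limits used below. Lemmas 2–6, which follow this proof, use the same convention.

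Write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|$, and identify $\phi$ with the vector $(\phi(A_i))_i$. Then $\|\phi\|\to1$. Put $\xi_n=\langle\varepsilon,\phi\rangle/V_n$.

The empirical law of the $\phi(A_i)$ converges to $\mu\circ\phi^{-1}$. Hence the points $(\varepsilon_i/(nb_n),\phi(A_i))$ converge to a Poisson process with intensity $\frac\alpha2|x|^{-\alpha-1}dx\otimes\mu\circ\phi^{-1}$. By Karamata's theorem,

$$n(nb_n)^{-2}\,\mathbb E[\varepsilon^2;|\varepsilon|\le\eta nb_n]\to\frac{\alpha}{2-\alpha}\eta^{2-\alpha}.$$

Together with symmetry, this makes the small errors negligible as $\eta\to0$. Thus

$$(V_n^2/b_n^2,\ \xi_n)\xrightarrow{D}(S,\xi).\tag{4.1}$$

Let $g_{ik}=\hat\Upsilon_{ik}-\Upsilon(A_i)$, so that $MSE(k)=\|g_k\|^2$. The index $\hat k$ minimizes

$$Q(k)=CV(k)-\|\varepsilon\|^2=\|g_k\|^2-2\langle\varepsilon,g_k\rangle .$$

Define

$$z_{ik}=\frac1k\sum_{l\le k}J(l/k)\psi(\varepsilon_{j(i,l)}),\qquad Y_n(k)=\frac{k\langle\varepsilon,z_k\rangle}{V_n},\qquad m=\frac v{b_n^2},$$

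and $\lambda_k=\max\{(k/m)^{1/8},(\log n)^{-2}\}$. Fix $M>1$. By (AS₅), $m=o(K_n)$, and for large $n$,

$$\beta_k\le n^{-c}b_n\quad\text{for all }k\le Mm.\tag{4.2}$$

We examine three ranges, letting first $n\to\infty$ and then $M\to\infty$.

*The range $k<m/M$.* Lemma 3 gives $Q(k)>0$ for all $k\le n^{\kappa_0}$, w.h.p. For the remaining $k$, Lemma 4 and (4.2) give

$$\sqrt k\,\|g_k\|\ge\sqrt k\,\|z_k\|-n^{-c},\qquad k|\langle\varepsilon,g_k\rangle|\le V_n|Y_n(k)|+n^{-c}.$$

By Lemmas 5(c) and 6(b), outside an event of probability $CM^{-1/8}+o(1)$,

$$kQ(k)\ge c\lambda_k^2-4V_n\sqrt m\,(k/m)^{3/8}-2n^{-c}.$$

Here $(k/m)^{3/8}\le M^{-1/8}\lambda_k^2$, $V_n\sqrt m=O_P(1)$ and $\lambda_k\ge(\log n)^{-2}$. So $Q$ is positive on the whole range, with probability tending to one in the iterated limit.

*The range $m/M\le k\le Mm$.* Put $s_k=v/(kV_n^2)$. By Lemmas 4 and 5(a) and (4.2), uniformly in this range,

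$$\frac{\|g_k\|^2}{V_n^2}=s_k+o_P(1),\qquad \frac{Q(k)}{V_n^2}=s_k-\frac{2Y_n(k)}{kV_n}+o_P(1),\qquad\frac{\beta_k}{V_n}=o_P(1).$$

Take $k=\lfloor mt\rfloor$. By Lemma 6(a), the process $Q(k)/V_n^2$ converges in law, jointly with (4.1), to

$$\frac1{tS}-\frac{2X(t)}{t\sqrt S}=s-\frac{2W(sS)}{\sqrt S},\qquad s=\frac1{tS}.$$

By self-similarity, $s\mapsto W(sS)/\sqrt S$ is a copy of $W$ independent of $(S,\xi)$. The minimum of $Q/V_n^2$ and the minimizing $s_k$ therefore converge jointly to the minimum and the unique minimizer of $s-2W(s)$ on $[1/(MS),M/S]$. These equal $-G$ and $\tau$ with probability tending to one as $M\to\infty$.

*The range $k>Mm$.* Here $s_k\le b_n^2/(MV_n^2)$. Put $x_k=\beta_k/V_n$. Lemmas 4, 5(b) and 6(b) give

$$\left|\frac{\|g_k\|^2}{V_n^2}-x_k^2\right|+\left|\frac{\langle\varepsilon,g_k\rangle}{V_n^2}-x_k\xi_n\right|\le(1+x_k^2)\,\eta_{n,M},$$

where $\eta_{n,M}$ does not depend on $k$ and tends to zero in probability in the iterated limit.

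If $c_0=0$, the minimum of $Q/V_n^2$ on this range tends to zero. If $c_0>0$, then $x_k$ starts at $o_P(1)$, consecutive ratios tend to one, and $x_{K_n}\to\infty$ in probability by (AS₅). With $\xi_n^+=\max(\xi_n,0)$, we have

$$x^2-2x\xi_n\ge-(\xi_n^+)^2+(x-\xi_n^+)^2\qquad(x\ge0),$$

with equality at $x=\xi_n^+$. Up to terms that vanish in the iterated limit, the minimum on this range is thus $-(\xi_n^+)^2$, and every minimizer has $x_k=\xi_n^+$.

Finally, $G$ is positive, has no atom and is independent of $\Xi$. In the limit, the global minimum lies in the second range when $G>\Xi^2$, and in the third when $G<\Xi^2$. Both assertions follow. $\square$

*Proof of the corollaries.* Exactly one of the first two limiting coordinates in Theorem 1 is positive. This gives the two exponents of $\hat k$ and the order of $MSE(\hat k)$. Proposition 4.1, the symmetry of $\xi$ and $\mathbb E\xi^2=1$ give $0<\pi<1/2$ and the formula for $\pi$. The upper bound on $\pi$ is Jensen's inequality.

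The integer $k=\lfloor n^{2q/(2q+1)}\rfloor$ lies between $n^{2\nu}$ and $K_n$. For this $k$, Lemma 4 and $\mathbb E\|z_k\|^2\le C/k$ give $MSE(k)=O_P(\rho_k^2)$. This completes Corollary 1. In Corollary 2, (AS₄) holds with $J=1$, $\phi=1$ and $c_0=0$. $\square$

It remains to prove the lemmas. Say that $i$ and $i'$ *overlap* if $N_{K_n}(i)\cap N_{K_n}(i')\ne\emptyset$.

**Lemma 1.** *Almost surely, the proportion of overlapping pairs tends to zero.*

*Proof.* Partition $\mathcal F$ into countably many Borel cells of diameter at most $\eta$. By the ergodic theorem and Scheffé's lemma, the cell frequencies converge in $\ell^1$. Each cell of positive measure eventually contains more than $K_n$ points. So the proportion of $i$ with $H_{iK_n}>\eta$ tends to zero.

If two of the other indices overlap, their covariates are within distance $2\eta$. The upper limit of the proportion of overlapping pairs is therefore at most $(\mu\otimes\mu)(d\le4\eta)$. By (AS₁), this tends to zero with $\eta$. $\square$

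**Lemma 2.** *(a) Let $U_i$ be a function of $(\varepsilon_j:j\in\{i\}\cup N_k(i))$ that is odd in $\varepsilon_i$ and bounded by $1$. For every even $p$,*

$$\mathbb E\Big(\frac1n\sum_iU_i\Big)^p\le C_p(k/n)^{p/2}.$$

*(b) Let $h_{ik}=k^{-1}\sum_{j\in N_k(i)}h_{ijk}(\varepsilon_j)$, where the summands are centered and bounded by $1$. Let $\varepsilon_i'=\varepsilon_i\mathbb 1_{\{|\varepsilon_i|\le u_n\}}$, with $u_n\le\infty$, and suppose that $n^{-2}\sum_i\varepsilon_i'^2=O_P(r_n^2)$. Then*

$$\max_{i,k}\sqrt k\,|h_{ik}|=O_P(\sqrt{\log n}),\qquad \max_k\sqrt k\,|\langle\varepsilon',h_k\rangle|=O_P(r_n\log n).$$

*Proof.* (a) For a tuple $(i_1,\dots,i_p)$, draw an arrow $r\to s$, with $r\ne s$, when $i_s\in\{i_r\}\cup N_k(i_r)$. If some $s$ receives no arrow, the product $\prod_rU_{i_r}$ is odd in $\varepsilon_{i_s}$ and has mean zero.

Otherwise, keep one incoming arrow at each vertex. Each component of the resulting graph contains a cycle of length at least two. Every vertex of that component can be reached from any one vertex of the cycle. There are at most $p/2$ components, with $n$ choices for one index in each and at most $k+1$ choices for every other index. Hence at most $C_p(nk)^{p/2}$ tuples contribute.

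(b) Split $h_{ik}$ into its parts $h_{ik}^-$ and $h_{ik}^+$ with $j<i$ and $j>i$. By Hoeffding's inequality, w.h.p. both parts are at most $C\sqrt{\log n/k}$ for all $i,k$.

The variables $d_i=\varepsilon_i'h_{ik}^-$ are symmetric given $\varepsilon_1,\dots,\varepsilon_{i-1}$. Since $\cosh x\le e^{x^2/2}$, the process $\exp(\lambda\sum d_i-\lambda^2\sum d_i^2/2)$ is a supermartingale. This yields the known inequality (see [18])

$$\mathbb P\Big(\big|\sum d_i\big|\ge xy,\ \sum d_i^2\le y^2\Big)\le2e^{-x^2/2}.$$

Take $x=2\sqrt{\log n}$, let $y$ be a large multiple of $nr_n\sqrt{\log n/k}$, and sum over $k$. For $h^+$, reverse the order of the indices. $\square$

**Lemma 3.** *There is $\kappa_0\in(0,2\nu)$ such that, w.h.p., $Q(k)>0$ for every $k\le n^{\kappa_0}$.*

*Proof.* Fix $p\in(1,\alpha)$. The estimator lies between the smallest and largest responses it uses, and $\omega_{ik}\le\omega_{iK_n}\le C$. So $\mathbb E|\varepsilon_ig_{ik}|^p\le Ck$. Truncating $\varepsilon_ig_{ik}$ at $n^{1/4}$ and applying Lemma 2(a), we obtain

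$$\mathbb E|\langle\varepsilon,g_k\rangle|\le Cn^{1/4}\sqrt{k/n}+Ckn^{-(p-1)/4}\le Ckn^{-(p-1)/4}.\tag{4.3}$$

Since $f$ is Lipschitz and $\mathbb E|\varepsilon|<\infty$, splitting the integral at $|x|=1+s^{-1/2}$ gives $\int|f(x)-f(x-s)|dx\le C\sqrt s$ for $0<s\le1$. Adding $s$ to the $k$ errors shifts $g_{ik}$ by $s$. It changes their joint law by at most $Ck\sqrt s$ in total variation.

Among the disjoint intervals $[-\eta,\eta]+3r\eta$, $0\le r<\eta^{-1/3}$, one contains $g_{ik}$ with probability at most $\eta^{1/3}$. Consequently, $\mathbb P(|g_{ik}|\le\eta)\le Ck\eta^{1/3}$.

Take $\eta=n^{-7\kappa_0}$. By Markov's inequality and a union bound, w.h.p., for every $k\le n^{\kappa_0}$ at least half of the $|g_{ik}|$ exceed $\eta$. Thus $\|g_k\|^2\ge n^{-14\kappa_0}/2$. By (4.3), the largest cross term in this range is $O_P(n^{2\kappa_0-(p-1)/4})$. Any $\kappa_0<\min\{2\nu,(p-1)/64\}$ suffices. $\square$

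**Lemma 4.** *Put $e_k=g_k-\beta_k\phi-z_k$. W.h.p., for all $n^{\kappa_0}\le k\le K_n$,*

$$\max_i|e_{ik}|\le n^{-c}\rho_k,\qquad |\langle\varepsilon,e_k\rangle|\le n^{-c}(\rho_k^2+b_n^2).$$

*Proof.* We start with a standard differentiability argument for M-functionals (compare [19]). Let $T(F')$ be the estimator (2.1) computed from a distribution function $F'$, and let $\Delta=\sup|F'-F|$ be small. We claim that

$$T(F')=\int\psi\,dF'+O(\Delta^2).\tag{4.4}$$

Since $f$ is bounded, continuous and positive, the median of $F'$ is $O(\Delta)$ and its median absolute deviation is $t=\delta+O(\Delta)$. Put

$$\Lambda(x,t)=\int\gamma\Big(\frac{y-x}t\Big)dF(y),\qquad E(x,t)=\int\gamma\Big(\frac{y-x}t\Big)d(F'-F)(y).$$

The functions $\gamma$, $\gamma'$ and $x\gamma'(x)$ have bounded variation. Integration by parts shows that $E$ and its first derivatives are $O(\Delta)$ for $t$ near $\delta$. By symmetry, $\Lambda(0,t)=0$ for all $t$. Hence

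$$\Lambda(x,t)=-x\,\delta^{-1}\mathbb E\gamma'(\varepsilon/\delta)+O(x^2+|x|\,|t-\delta|).$$

Monotonicity in $x$ gives $T(F')=O(\Delta)$. Substituting this in $\Lambda+E=0$ proves (4.4).

Fix $i,k$, and note that $\rho_k\le n^{-c}$ in the present range. Put $u_l=\Upsilon(A_{j(i,l)})-\Upsilon(A_i)-\Theta_{ik}$. Then $\sum_lw_{ilk}u_l=0$ and $|u_l|\le2\omega_{ik}$. By equivariance, $g_{ik}=\Theta_{ik}+T(F_{ik})$, where $F_{ik}$ gives mass $w_{ilk}$ to $\varepsilon_{j(i,l)}+u_l$.

Because $f$ is Lipschitz, $\mathbb EF_{ik}=F+O(\omega_{ik}^2)$ uniformly. The weights are at most $C/k$. Hoeffding's inequality, applied at the $k$-quantiles of $\mathbb EF_{ik}$, shows that w.h.p. $\sup|F_{ik}-F|\le C\rho_k\sqrt{\log n}$ for all $i,k$. Let $\bar\psi(u)=\mathbb E\psi(\varepsilon+u)$. By (4.4),

$$e_{ik}=\theta_{ik}+y_{ik}+R_{ik},\qquad |R_{ik}|\le C\rho_k^2\log n\ \text{ for all }i,k,\text{ w.h.p.},\tag{4.5}$$

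where

$$\theta_{ik}=\Theta_{ik}-\beta_k\phi(A_i)+\sum_lw_{ilk}\bar\psi(u_l),\qquad y_{ik}=\sum_lw_{ilk}\big[\psi(\varepsilon_{j(i,l)}+u_l)-\bar\psi(u_l)\big]-z_{ik}.$$

The function $\bar\psi$ is odd, and $\bar\psi(u)=u+O(|u|^3)$. So the deterministic term satisfies $|\theta_{ik}|\le n^{-c}\rho_k$. Hoeffding's inequality, given the $|\varepsilon_i|$, yields $|\langle\varepsilon,\theta_k\rangle|\le n^{-c}b_n\rho_k$ for all $k$, w.h.p.

By (AS₄), $y_{ik}$ is $n^{-c}$ times a variable of the form in Lemma 2(b). Apply that lemma with $u_n=\infty$ and $r_n=b_n$. W.h.p., $|y_{ik}|\le n^{-c}\rho_k$ and $|\langle\varepsilon,y_k\rangle|\le n^{-c}b_n\rho_k$ for all $i,k$.

Finally, replace $R_{ik}$ by zero whenever it violates the bound in (4.5). W.h.p. this changes nothing, and $R_{ik}$ remains a function of $(\varepsilon_j)_{j\in N_k(i)}$. Let $u=n^{(1-\kappa)/4}$. Since $\alpha>1$, we have $n^{-1}\sum_i|\varepsilon_i|\mathbb 1_{\{|\varepsilon_i|>u\}}=O_P(n^{-c})$. These indices contribute at most $n^{-c}\rho_k^2$ to $\langle\varepsilon,R_k\rangle$, w.h.p.

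By Lemma 2(a), the contribution of the other indices has $L^p$ norm at most $C_p\rho_k^2n^{-(1-\kappa)/4}\log n$. Taking $p$ large and summing over $k$ bounds it by $n^{-c}\rho_k^2$, w.h.p. $\square$

**Lemma 5.** *For each $M>1$:*

*(a) $\max_{m/M\le k\le Mm}\big|k\|z_k\|^2-v\big|\to0$ in probability;*

*(b) $\mathbb E\max_{Mm\le k\le K_n}\|z_k\|^2\le C/(Mm)$;*

*(c) with probability at least $1-CM^{-1/8}-o(1)$, we have $k\|z_k\|^2\ge c\lambda_k^2$ for all $n^{\kappa_0}\le k\le m/M$.*

*The constants do not depend on $M$.*

*Proof.* We have $kz_{ik}=\mathcal JP_i(k)$, where $P_i(t)=\sum_{l\le t}\psi(\varepsilon_{j(i,l)})$ is a random walk with bounded centered steps. The inequalities of Doob and Minkowski give

$$\mathbb E\max_{k\le l\le k+h}|lz_{il}-kz_{ik}|^4\le Ch^2\qquad(k\ge0,\ h\ge1),\tag{4.6}$$

where $kz_{ik}=0$ for $k=0$. Summing over dyadic blocks proves (b).

The variables $kz_{ik}^2$ have bounded second moments and means tending to $v$. They are independent for indices that do not overlap. Lemma 1 thus proves (a) on any grid with spacing $\lceil\eta m\rceil$. By (4.6), the probability that the vector $kz_k$ oscillates in norm by more than $x\sqrt m$ in some grid cell is at most $CM\eta/x^4$. Letting $\eta\to0$ proves (a).

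For (c), take six indices no two of which overlap, and put $\mathbf z_k=(kz_{i_1k},\dots,kz_{i_6k})$. Let $K\ge n^{\kappa_0}/2$ and $(\log n)^{-2}\le\lambda\le1$. Cover $[K,2K]$ by a grid with spacing $\lceil\lambda^5K\rceil$. At each grid point, independence and the Berry–Esseen theorem give $\mathbb P(|\mathbf z_k|\le2\lambda\sqrt K)\le C\lambda^6$. By (4.6), an oscillation exceeding $\lambda\sqrt K$ in a given cell also has probability at most $C\lambda^6$. Hence

$$\mathbb P\Big(\min_{K\le k\le2K}|\mathbf z_k|\le\lambda\sqrt K\Big)\le C\lambda .$$

Take $\lambda=\lambda_K$ and sum over the dyadic blocks. With probability at least $1-CM^{-1/8}-C/\log n$, the inequality $|\mathbf z_k|\ge c\lambda_k\sqrt k$ holds throughout the range in (c).

By Lemma 1, all but $o(n^6)$ six-tuples have no overlap. By Markov's inequality, with the probability claimed, at least half of all six-tuples satisfy this inequality throughout the range. The average of $|\mathbf z_k|^2$ over all six-tuples is $6k^2\|z_k\|^2$, which proves (c). $\square$

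**Lemma 6.** *(a) Jointly with (4.1), $Y_n(\lfloor mt\rfloor)/\sqrt{vm}$ converges in law to $X(t)$, uniformly on compact subintervals of $(0,\infty)$. The limit $X$ is independent of $(S,\xi)$.*

*(b) With probability at least $1-CM^{-1/2}-o(1)$,*

$$|Y_n(k)|\le2\sqrt k\,\max(k/m,\,m/k)^{1/8}$$

*for all $k\le K_n$ outside $[m/M,Mm]$.*

*Proof.* Let $\eta=(1-\kappa)/3$, and define $u_n$ by $\mathbb P(|\varepsilon|>u_n)=n^{\eta-1}$. Put $I=\{i:|\varepsilon_i|>u_n\}$, which is nonempty w.h.p. Karamata's theorem gives

$$\mathbb E\,n^{-2}\sum_{i\notin I}\varepsilon_i^2\le Cn^{\eta-2}u_n^2=b_n^2\,n^{\eta(1-2/\alpha)+o(1)}\le n^{-c}b_n^2.\tag{4.7}$$

By Lemma 2(b), the indices outside $I$ contribute $o_P(1)\sqrt k$ to $Y_n(k)$, uniformly in $k$. Let $\mathcal G$ be generated by $I$ and $(\varepsilon_i)_{i\in I}$. By (4.7) and symmetry, the pair in (4.1) differs by $o_P(1)$ from a $\mathcal G$-measurable pair.

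The probability that some $i\in I$ has one of its $K_n$ neighbors in $I$ is at most $nK_nn^{2\eta-2}\to0$. Put $\tilde\varepsilon_j=\varepsilon_j$ for $j\notin I$. For $j\in I$, draw $\tilde\varepsilon_j$ independently from the law of $\varepsilon$ given $|\varepsilon|\le u_n$. The $\tilde\varepsilon_j$ are then i.i.d., symmetric and independent of $\mathcal G$. Define

$$a_i=\frac{\varepsilon_i\mathbb 1_{\{i\in I\}}}{(\sum_{j\in I}\varepsilon_j^2)^{1/2}},\qquad P(t)=\sum_ia_i\sum_{l\le t}\psi(\tilde\varepsilon_{j(i,l)}),$$

with $a_i=0$ if $I$ is empty. Uniformly in $k\le K_n$,

$$Y_n(k)=(1+o_P(1))\,\mathcal JP(k)+o_P(1)\sqrt k.\tag{4.8}$$

Averaging first over the signs of the $a_i$, and then using Jensen's inequality with the weights $a_i^2$, gives

$$\mathbb E(P(l)-P(k))^4\le C(l-k)^2$$

for integers $k<l$. Hence $P(m\,\cdot)/\sqrt m$ is tight, with continuous limits. The same increment bound implies $\mathbb E\max_{k\le K}P(k)^4\le CK^2$ [20, Theorem 1]. Markov's inequality on dyadic blocks and (4.8) now give (b).

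For the finite-dimensional distributions, write

$$P(k)=\sum_jc_j(k)\psi(\tilde\varepsilon_j),\qquad c_j(k)=\sum_ia_i\mathbb 1_{\{j\in N_k(i)\}}.$$

Given $\mathcal G$, this is a sum of independent centered variables. If $I\neq\emptyset$ and $k\le l=O(m)$, then

$$\sum_jc_j(k)c_j(l)=k+\sum_{i\ne i'}a_ia_{i'}\,|N_k(i)\cap N_l(i')|.$$

Exchangeability gives $\mathbb Ea_i^2a_{i'}^2\le1/(n(n-1))$. Averaging over signs, the last sum has second moment at most $2l^2$ times the proportion of overlapping pairs. By Lemma 1, this is $o(m^2)$. Similarly,

$$\mathbb E\sum_jc_j(k)^4\le3\,\mathbb E\sum_j\sum_ia_i^2\mathbb 1_{\{j\in N_k(i)\}}\le3k=o(m^2).$$

Also, $\mathbb E\psi(\tilde\varepsilon_1)^2\to v_0$. By Lyapunov's theorem, the conditional finite-dimensional laws of $P(m\,\cdot)/\sqrt{v_0m}$ given $\mathcal G$ converge in probability to those of $\widetilde W$. This limit law is nonrandom, so the process is asymptotically independent of the pair in (4.1). The map $\mathcal J$ is continuous for locally uniform convergence, and (a) follows from (4.8). $\square$

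## 5. Examples

Corollary 2 applies to every design satisfying (AS₁), including infinite-dimensional ones. We now verify (AS₄) with $c_0>0$.

Let $\mathcal F$ be the flat torus of dimension $D$. It may represent periodic curves that differ by $D$ phases, compared through their phase vectors. Let $Z$ be Lipschitz and nonincreasing on $[0,1]$, with $Z(0)>0$. This includes the uniform kernel and the quadratic kernel used in [1].

**Proposition 5.1.** *Let $\Upsilon$ be nonconstant and $C^3$, and let $\kappa<1$. Suppose that one of the following holds:*

*1) the $A_i$ are i.i.d. with a positive $C^2$ density $f_A$;*

*2) $D=1$ and $A_i=A_0+i(\sqrt5-1)/2\pmod 1$, with $A_0$ uniform, so that $f_A=1$.*

*Then (AS₁) and (AS₄) hold, with $c_0>0$ and*

$$q=2/D,\qquad J(u)\propto Z(u^{1/D}),\qquad \phi\propto f_A^{-2-2/D}\operatorname{div}(f_A^2\nabla\Upsilon).$$

*Proof.* Hypothesis (AS₁) is standard in both cases. Put $\eta_k=\sqrt{\log n/k}$, which is at most $k^{-1/4}$ for $k\ge(\log n)^2$, and write $H=H_{ik}$. The following estimates hold w.h.p., uniformly in $i$, $k$ and $l\le k$.

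In case 1, Bernstein's inequality shows that the ball centered at $A_i$ through its $l$-th neighbor has $\mu$-mass $l/n+O(k\eta_k/n)$. Thus, with $\mathrm v_D$ the volume of the unit ball,

$$\mathrm v_Df_A(A_i)H^D=\frac kn\big(1+O(\eta_k+H)\big),\qquad \Big(\frac{d(A_i,A_{j(i,l)})}H\Big)^D=\frac lk+O(\eta_k+H).$$

In particular, $H\le n^{-c}$. These estimates give the condition on the weights, and also $\omega_{ik}^2\le CH^2\le C(k/n)^{2/D}$.

Given $A_i$ and $H$, the $k-1$ inner neighbors, in random order, are i.i.d. from $\mu$ conditioned on the ball. Apply Hoeffding's inequality to the numerator and denominator of $\Theta_{ik}$, and Taylor's formula to their means. This gives

$$\Theta_{ik}=c_ZH^2\big[f_A^{-2}\operatorname{div}(f_A^2\nabla\Upsilon)\big](A_i)+O(H^3+H\eta_k),$$

where $c_Z>0$ depends only on $Z$ and $D$. Substituting the expression for $H$ gives the required expansion, with error $O(n^{-c}((k/n)^{2/D}+k^{-1/2}))$. The leading function is not identically zero, because

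$$\int\Upsilon\operatorname{div}(f_A^2\nabla\Upsilon)=-\int f_A^2|\nabla\Upsilon|^2<0.$$

In case 2, every arc of length $x$ contains $nx+O(\log n)$ points. By Koksma's inequality, $\sum_jh(A_j)=n\int h+O(\operatorname{TV}(h)\log n)$ for every $h$ of bounded variation. Both facts are in [21, Chapter 2]. The functions summed in the numerator and denominator of $\Theta_{ik}$ have total variation $O(H)$ and $O(1)$. Omitting $A_i$ and resolving a tie at distance $H$ affect at most two terms. All the preceding estimates therefore hold with $\log n/k\le\eta_k$ in place of $\eta_k$. $\square$

For these designs, under (AS₂) and (AS₃), Corollary 1 applies whenever

$$1<\alpha<\frac{D+4}{D+2},\qquad 1-\frac{D\nu}2<\kappa<1.$$

The two selected exponents are $2\nu$ and $1-D\nu/2$, and the balancing exponent $4/(D+4)$ lies strictly between them. The design in case 2 is ergodic but not mixing. The example in the introduction is case 1 with $D=1$ and $\alpha=3/2$.

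## 6. Conclusions

Under (AS₁)–(AS₅), least squares cross-validation gives the robust kNN estimator a root mean squared error of the order of the standard error of the ordinary sample mean. The estimator could do polynomially better, and no score satisfying (AS₃) changes the limit law of its cross-validated error. When a leading bias term is present, the selected number of neighbors is random even on the logarithmic scale. It is too small with limiting probability $1-\pi$ and too large with limiting probability $\pi\in(0,1/2)$.

The results require symmetric i.i.d. errors that are independent of the covariates, and our examples with a nonconstant regression function are finite-dimensional. We have not treated a covariate-dependent scale, feedback from responses to later covariates, or the critical index $\alpha=(2q+1)/(q+1)$, at which the two exponents meet.
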